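# What Merging Buys: Bayesian Exploration with Locally Correct Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The **BOSS** algorithm of Asmuth et al. (2009) explores by drawing $K$ models from a posterior and merging them into one MDP. Its analysis uses only the fact that the merged MDP is as good as the best of these models. We ask what else merging accomplishes, and show that it removes the need for a correct posterior. If the prior is wrong by a bounded factor at every state, and hence by an exponential factor overall, the merged MDP still contains exact samples from the true posterior. **BOSS** remains PAC-MDP in this case. It also remains PAC-MDP under arbitrary priors when the sampler gets only the single-state marginals roughly right. In both cases we determine the necessary $K$ up to logarithmic factors, and we show that methods that solve each sample separately need exponentially many samples.

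## 1 INTRODUCTION

An agent that explores by posterior sampling rarely has the right posterior. Its prior is a guess and its inference is approximate. According to what they require of the samples, existing guarantees can be grouped as *exact*, *perturbative*, and *engineered*.

Exact guarantees assume a correct prior and perfect inference. They include the analysis of **BOSS** (Asmuth et al., 2009) and the regret bounds for **Bayesian DP**, also called **PSRL** (Strens, 2000; Osband et al., 2013). A recent result of this kind allows arbitrary correlated priors (Goo & Hong, 2026).

Perturbative guarantees tolerate errors that are small for the model as a whole. Simchowitz et al. (2021) bound the loss by the total variation distance between priors, and Jorge et al. (2025) allow a sampling error that shrinks over time. In bandits, a constant inference error can defeat Thompson sampling (Phan et al., 2019), although quantile methods can withstand it (Huang et al., 2023). A fixed error at each of $S$ states lies outside these results, since it can push the total variation distance exponentially close to one.

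Engineered guarantees replace the agent's beliefs by a distribution designed for optimism. Agrawal and Jia (2017) and Tiapkin et al. (2022) merge samples from inflated Dirichlet posteriors and verify optimism one state–action pair at a time. Their regret bounds hold for every MDP, but only for those samplers.

This paper shows that merging tolerates local errors in a general sampler, with no inflation and no change to **BOSS**. We define three conditions on the sampler (Section 2) and prove a PAC-MDP guarantee under each (Section 3). We then show that merging cannot be dispensed with and that our sample sizes are nearly optimal (Section 4). Finally, we characterize the distributions that a merged MDP can imitate (Section 5). Table 1 gives a summary. Even for exact samples, we reduce the $K=\tilde O(S^2A/\delta)$ of Asmuth et al. to $\tilde O(S/\delta)$ and drop their assumption that state–action pairs are independent.

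Table 1: Sample sizes for $\epsilon$-optimality with probability $1-\delta$. Here $C$ is the error factor per state and $H$ is the effective horizon. Section 4 gives the parameter ranges of the lower bounds.

| Sampler | With merging | Solving samples separately |
|---|---|---|
| Exact | $\tilde\Theta(S/\delta)$ | $\tilde O(S/\delta)$ |
| Local | $\tilde\Theta(CS/\delta)$ | $e^{\Omega(S)}$ |
| Marginal | $\tilde\Theta(CSH/(\epsilon\delta))$ | $e^{\Omega(S)}$ |

Our optimality claims concern the number of sampled models. The bound on suboptimal steps has the same form as that of Asmuth et al., and we do not claim that it is minimax.

## 2 MERGING IMPERFECT SAMPLES

There are $S$ states, $A$ actions, a fixed initial state, known rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. A model $m$ specifies transition distributions $T_m(s,a)$. The true model $m^*$ is drawn from a prior $\mu$ and has optimal value function $V^*$.

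**BOSS** runs in *phases*. At the start of phase $j$, it draws $K$ models and solves the merged MDP, in which each action has one copy per model. It then follows the resulting policy $\pi_j$. A pair becomes *known* when it has been played $B$ times, and this starts a new phase. There are therefore at most $N=SA+1$ phases.

Let $V^{\mathcal A_t}(s_t)$ be the agent's expected discounted reward from step $t$ on, given $m^*$ and everything the agent has seen and drawn. Step $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. Throughout, $0<\epsilon\le H$ and $0<\delta\le1/2$.

Partition the state–action pairs into $M$ *cells*, each lying within one state. The main choices are one cell per state and one cell per pair. Write $m_c$ for the part of $m$ in cell $c$. A *hybrid* is a model that copies each cell from one of the $K$ samples. The optimal value $V_j^\#$ of the merged MDP satisfies
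$$V_j^\#\ge V_g^*\quad\text{for every hybrid }g.$$
Moreover, $V_j^\#=V^{\pi_j}_{g_j}$, where the hybrid $g_j$ copies each state from the sample that the merged policy uses there.

A subscript $h$ denotes the posterior given a history $h$. Since the agent's randomness is independent of $m^*$, further conditioning on its draws does not change this posterior.

Call a prior *$C$-close* to a product prior $\lambda=\prod_c\lambda_c$ if it has a positive density with respect to $\lambda$ that changes by a factor of at most $C$ when one cell is altered. For example, a Markov random field is close to a product when the total interaction strength at each cell is bounded. We consider three conditions.

- **Exact.** The samples are independent draws from $\mu_h$. The prior $\mu$ is arbitrary, and we set $C_1=C_2=1$.
- **Local.** The true prior $\mu$ is $C_1$-close, and the agent's prior $\nu$ is $C_2$-close, to the same product prior $\lambda$. Each sample is either a fresh draw from $\nu_h$ or the result of one Gibbs sweep over the cells for $\nu_h$, from any starting model.
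- **Marginal.** Each cell $c$ has a reference prior $\mu^c$ over models with $\mu\le C_1\mu^c$. Let $p_{c,h}$ be the law of $m_c$ under $\mu^c_h$. Given the history and all earlier samples, the law of cell $c$ in the next sample lies between $p_{c,h}/C_2$ and $C_2\,p_{c,h}$.

We write $C=C_1C_2$. The conditions are required only at histories that are possible under $\mu$. When a proof draws $m^*$ from another prior, the run is halted if it leaves these histories.

Closeness survives learning. The likelihood factors over cells, so $\lambda_h=\prod_c\lambda_{c,h}$, and updating changes the density only by a constant. A probability density whose values are within a factor $C_1$ of each other lies in $[1/C_1,C_1]$. Conditioning on all other cells and then averaging gives
$$\lambda_{c,h}/C_1\ \le\ \mu_h(m_c\in\cdot\mid\text{any set of other cells})\ \le\ C_1\lambda_{c,h}.\tag{1}$$
The same holds for $\nu$ with $C_2$. Hence Local implies Marginal, with $\mu^c$ the product of $\lambda_c$ and the $\mu$-law of the other cells. Exact implies Marginal with $\mu^c=\mu$.

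Marginal also covers any sampler that has the true posterior marginals, whatever it does with the correlations. As another example, take a Chinese Restaurant Process prior over states, with concentration $\alpha$ and a uniform base distribution on $n$ types of local dynamics. Given the other states, each type has prior probability at least $\alpha/(n(\alpha+S))$. One Gibbs sweep over the types therefore satisfies Marginal for *every* fixed MDP built from these types, with $C_1=n$ and $C_2=n(\alpha+S)/\alpha$. The reference prior $\mu^c$ keeps the true model outside $c$ and is uniform on $c$.

## 3 ANALYSIS

Set $\epsilon_0=\epsilon/6$, $\eta=\epsilon_0/H^2$, and $\rho=\delta/(8SANKC)$. Once $K$ is chosen, take any integer
$$B\ge2\eta^{-2}\bigl(S\ln2+\ln(1/\rho)\bigr).$$
Our bound on mistakes will be
$$\zeta=\left\lceil\frac{eH^2SAB}{\epsilon_0}\right\rceil\left\lceil\ln\frac4\delta\right\rceil=O\!\left(\frac{SAB}{\epsilon(1-\gamma)^2}\ln\frac1\delta\right).$$

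### 3.1 A REDUCTION TO SETTLED STATES

This subsection adapts the usual PAC-MDP argument (Kearns & Singh, 2002; Strehl et al., 2006). Let $\hat T(s,a)$ be the empirical distribution of the first $B$ transitions from a known pair.

**Lemma 3.1** *Under Marginal, with probability at least $1-\delta/4$, the following holds in every phase. At every known pair, the true model and all $K$ samples are within $\eta$ of $\hat T$ in $\ell_1$-distance.*

**Proof.** Fix a pair in cell $c$. For any fixed true model, the probability that the pair becomes known with $\|\hat T-T_{m^*}\|_1>\eta$ is at most $2^Se^{-B\eta^2/2}\le\rho$ (Weissman et al., 2003).

Now consider the event that the pair is known in phase $j$ and sample $i$ of that phase is more than $\eta$ from $\hat T$. If $m^*$ is drawn from $\mu^c$, then $m_c^*$ has conditional law $p_{c,h}$ at the start of the phase. The sample has conditional law at most $C_2p_{c,h}$, so the event has probability at most $C_2\rho$. Under $\mu\le C_1\mu^c$, it has probability at most $C\rho$. A union bound gives $2SANKC\rho=\delta/4$. □

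Any estimator that is $\eta$-accurate with probability $1-\rho$ under $\mu^c$ can replace $\hat T$. Informative priors thus permit a smaller $B$, as in Asmuth et al.

Run $\pi_j$ from $s$ in a model $m$, and let $\sigma\ge0$ be the first time it plays a pair that is unknown in phase $j$. Define
$$R_{j,m}(s)=\mathbb E\sum_{t<\sigma}\gamma^tr_t,\qquad X_{j,m}(s)=H\,\mathbb E\gamma^\sigma .$$
Then $R_{j,m}\le V_m^{\pi_j}\le R_{j,m}+X_{j,m}$. Call $s$ *settled* in phase $j$ if $X_{j,g_j}(s)\le2\epsilon_0$. This property is determined by the history and the samples.

**Lemma 3.2** *Under Marginal, with probability at least $1-\delta/2$, both of the following hold.*

*(a) The current state is settled at all but $\zeta$ steps.*

*(b) If $s$ is settled in phase $j$, then $V^{\mathcal A_t}(s)\ge V_j^\#(s)-3\epsilon_0$ at each visit to $s$ in that phase, and $V_{j'}^\#(s)\ge V_j^\#(s)-3\epsilon_0$ in every phase $j'\ge j$.*

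**Proof.** Assume the event of Lemma 3.1. Let $m$ be the true model or a sample from a phase $j'\ge j$. It is within $2\eta$ of $g_j$ on the pairs known in phase $j$. The functions $R$ and $X$ lie in $[0,H]$, and their Bellman equations use only these pairs. For either function, the largest difference $\Delta$ between $m$ and $g_j$ satisfies $\Delta\le\gamma\Delta+\eta H$, so $\Delta\le\epsilon_0$.

If $s$ is settled, then
$$V_j^\#(s)\le R_{j,g_j}(s)+2\epsilon_0\le R_{j,m}(s)+3\epsilon_0 .$$
The agent follows $\pi_j$ until it plays an unknown pair, so $V^{\mathcal A_t}(s)\ge R_{j,m^*}(s)$. For a sample $m$ of phase $j'$, we have $V_{j'}^\#(s)\ge R_{j,m}(s)$. This proves (b).

For (a), let $\sigma_t$ be the delay from step $t$ to the next play of an unknown pair. Let $e_t$ be the expectation of $\gamma^{\sigma_t}$ given $m^*$ and the past. On the event of Lemma 3.1, an unsettled $s_t$ has $He_t=X_{j,m^*}(s_t)>\epsilon_0$. It therefore suffices to count the steps with $He_t>\epsilon_0$.

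Unknown pairs are played at most $SAB$ times, so $\sum_t\gamma^{\sigma_t}\le HSAB$ on every run. From any stopping time on, the expected number of steps with $He_t>\epsilon_0$ is thus at most $z=H^2SAB/\epsilon_0$. Apply Markov's inequality to successive blocks of $\lceil ez\rceil$ such steps. More than $n\lceil ez\rceil$ occur with probability at most $e^{-n}$. Take $n=\lceil\ln(4/\delta)\rceil$. □

### 3.2 EXACT SAMPLES HIDDEN IN THE MERGED MDP

The next lemma shows that a merged MDP built from wrong samples contains right ones. The agent never has to identify them. The proof is a rejection-sampling coupling of the kind used in smoothed online learning (Haghtalab et al., 2021; Block et al., 2022), applied across cells instead of time steps.

**Lemma 3.3** *Assume Local, and let $K\ge C\max\{2k,\,8\ln(M/\beta)\}$. The $K$ samples drawn at history $h$ can be coupled with $k$ independent draws $m'_1,\dots,m'_k$ from the true posterior $\mu_h$ so that, with probability at least $1-\beta$, every $m'_l$ is a hybrid. The coupling does not use $m^*$.*

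**Proof.** Generate the samples one cell at a time. By (1), each cell has conditional law at least $\lambda_{c,h}/C_2$, for exact draws from $\nu_h$ and for Gibbs updates alike. We may therefore generate cell $c$ of sample $i$ as follows. Toss a coin with heads probability $1/C_2$. On heads, use a draw $Z_{i,c}\sim\lambda_{c,h}$. On tails, draw from the remaining part of the conditional law. All coins and all $Z_{i,c}$ are independent, and we extend them to every $i\ge1$.

Build the hidden models one cell at a time. In cell $c$, scan $i=1,2,\dots$, filling $m'_1,\dots,m'_k$ in turn. While filling $m'_l$, let $w$ be the density, with respect to $\lambda_{c,h}$, of the $\mu_h$-law of cell $c$ given the cells of $m'_l$ already filled. By (1), $w\le C_1$. If coin $(i,c)$ shows heads, accept $Z_{i,c}$ with probability $w(Z_{i,c})/C_1$. Otherwise reject it.

Each index is accepted with conditional probability exactly $1/C$, and an accepted value has density $w$. The hidden models are thus independent with law $\mu_h$. They are hybrids unless some cell has fewer than $k$ acceptances among its first $K$ indices. Since $k\le K/(2C)$, Chernoff's bound limits this probability to $Me^{-K/(8C)}\le\beta$. □

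Asmuth et al. require optimism in every phase. By Lemma 3.2(b), it is needed only once per state, in the first phase in which that state is settled.

**Theorem 3.1** *Assume Exact or Local. Let $\mathcal S_0$ be a nonempty set of states, let $k=\lceil4|\mathcal S_0|(1+\ln N)/\delta\rceil$, and let $K$ be at least*
$$C\max\{2k,\,8\ln(4MN/\delta)\}=O\!\left(\frac{C|\mathcal S_0|\ln N}{\delta}\right).$$
*With probability at least $1-\delta$, **BOSS** makes at most $\zeta$ mistakes at states in $\mathcal S_0$.*

**Proof.** Under Local, apply Lemma 3.3 in each phase with $\beta=\delta/(4N)$. Under Exact, take the first $k$ samples as the hidden models. With probability at least $1-\delta/4$, all hidden models are hybrids of their phase.

Fix $s\in\mathcal S_0$. In phase $j$, which starts at history $h_j$, put
$$v_j=\max_lV^*_{m'_l}(s),\qquad G_j=\mu_{h_j}\{m:V_m^*(s)>v_j\}.$$
Set $G_j=0$ if the phase does not occur. The event $G_j>y$ requires all $k$ hidden values to fall below the upper $y$-quantile of their distribution, so it has probability at most $(1-y)^k$. Hence
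$$\mathbb E\max_jG_j\le\int_0^\infty\min\{1,Ne^{-ky}\}\,dy=\frac{1+\ln N}{k}.$$

Let $J$ be the first phase in which $s$ is settled. Both $v_j$ and the event $J=j$ are determined by $h_j$ and the draws through phase $j$, hidden ones included. Given these, $m^*$ has law $\mu_{h_j}$. Therefore
$$\Pr\bigl(J<\infty,\ V^*(s)>v_J\bigr)=\sum_j\mathbb E\bigl[\mathbb I(J=j)\,G_j\bigr]\le\frac{\delta}{4|\mathcal S_0|}.$$

Take a union bound over $\mathcal S_0$ and apply Lemma 3.2. With probability at least $1-\delta$, every visit to a settled $s\in\mathcal S_0$, in any phase $j$, satisfies
$$V^{\mathcal A_t}(s)\ge V_j^\#(s)-3\epsilon_0\ge V_J^\#(s)-6\epsilon_0\ge v_J-\epsilon\ge V^*(s)-\epsilon,$$
and there are at most $\zeta$ unsettled steps. □

Taking $\mathcal S_0$ to be all states gives the usual PAC-MDP guarantee. If only one start state matters, $K$ is logarithmic in the size of the MDP.

Under Exact, merging is not needed. Suppose the agent keeps the same phases but plays the action maximizing $\max_iQ^*_{m_i}(s,a)$, as in Fonteneau et al. (2013). Let $g_j$ copy the maximizing sample at each state, and put $V=\max_iV^*_{m_i}$. The backup of $V$ under $\pi_j$ in $g_j$ is at least $V$, so $V\le V_{g_j}^{\pi_j}$. The proofs above then hold with $V$ in place of $V_j^\#$.

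Lemma 3.3 also extends the regret rate that Osband et al. (2013) proved for a correct prior.

**Corollary 3.1** *Assume Local, and consider $n\ge2$ undiscounted episodes of length $\ell$. An agent that merges $K=O(C\ln(Mn))$ new samples before each episode has Bayesian regret $\tilde O(\ell S\sqrt{A\ell n}+\ell^2SA)$. The dependence on $C$ is logarithmic.*

**Proof.** Lemma 3.3 with $k=1$ and $\beta=1/n$ gives $\mathbb EV^*\le\mathbb EV^\#+\ell/n$ in each episode. By telescoping the Bellman equations, $V^\#$ exceeds the agent's true value by at most $\ell$ times the expected sum, along its trajectory, of the $\ell_1$-errors of the sampled transitions it uses.

Apply the proof of Lemma 3.1 to every episode and every count $b\le\ell n$. With probability at least $1-1/(\ell n)$, all errors at pairs observed $b\ge1$ times are $\tilde O(\sqrt{S/b})$. At most $2\ell SA$ plays have $b<\ell$ at the start of their episode. Over the remaining plays, $b^{-1/2}$ sums to $O(\sqrt{SA\ell n})$. □

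### 3.3 SAMPLERS THAT MATCH ONLY MARGINALS

Under Marginal, the coupling is unavailable. We instead compare both the merged MDP and the true one with the fixed point of a quantile Bellman operator. Lobo et al. (2023) use such an operator to bound values under a single posterior. To avoid paying for each of the $N$ posteriors, we perturb the fixed points by exponential shifts, a device borrowed from Kalai and Vempala (2005) and Miller et al. (2013).

Put $\omega=\ln(6N/\delta)/\epsilon_0$ and $x=\delta/(6eC_1M(\omega H+1))$. For a cell $c$ in state $s$, define
$$\phi_c(m,V)=\max_{a:(s,a)\in c}\bigl[r(s,a)+\gamma\,T_m(s,a)\cdot V\bigr].$$
Let $q_{j,c}(V)$ be the smallest $v$ with $p_{c,h_j}(\phi_c(m,V)>v)\le x$. Minimality also gives $p_{c,h_j}(\phi_c(m,V)\ge q_{j,c}(V))\ge x$.

Consider the operator whose value at $s$ is the maximum of $q_{j,c}(V)$ over the cells in $s$. It is monotone, and adding a constant $u$ to $V$ adds $\gamma u$ to the result. It is therefore a contraction, with a fixed point $W_j\in[0,H]^S$ that depends only on $h_j$.

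**Lemma 3.4** *Under Marginal, if $K\ge(C_2/x)\ln(6MN/\delta)$, then with probability at least $1-\delta/6$, we have $V_j^\#\ge W_j$ in every phase.*

**Proof.** Each sample satisfies $\phi_c(m,W_j)\ge q_{j,c}(W_j)$ with conditional probability at least $x/C_2$. Except with probability $MNe^{-Kx/C_2}\le\delta/6$, some sample does so for each cell and phase. The merged Bellman operator then does not decrease $W_j$, so its fixed point is at least $W_j$. □

**Lemma 3.5** *Under Marginal, with probability at least $1-\delta/3$, we have $V^*\le W_j+\epsilon_0$ in every phase.*

**Proof.** Let $E_1,\dots,E_N$ be exponential variables of rate $\omega$, independent of each other, of $m^*$, and of the run. Put $\theta_j=\epsilon_0-E_j$. All $\theta_j$ are nonnegative except with probability $Ne^{-\omega\epsilon_0}=\delta/6$. Define
$$U_0\equiv H,\qquad U_j=\min\{U_{j-1},\,W_j+\theta_j\}.$$
Call phase $j$ a *record* at $s$ if $\theta_1,\dots,\theta_{j-1}\ge0$ and $U_j(s)<U_{j-1}(s)$.

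Condition on the run and the earlier shifts. A record occurs when $E_j$ exceeds a fixed threshold, and $U(s)$ then drops by the excess. By memorylessness, this drop is at least $1/\omega$ with conditional probability at least $1/e$. Every record starts from a value in $[0,H]$, so there are at most $\omega H+1$ such large drops. The expected number of records at $s$ is thus at most $e(\omega H+1)$, whichever prior generates $m^*$.

For a cell $c$ in $s$, call a record *bad* if $\phi_c(m^*,W_j)>q_{j,c}(W_j)$. Whether phase $j$ is a record is determined by $h_j$ and the shifts. Under $\mu^c$, each record is therefore bad with conditional probability at most $x$. Under $\mu\le C_1\mu^c$, cell $c$ has a bad record with probability at most $C_1xe(\omega H+1)=\delta/(6M)$.

Suppose that all shifts are nonnegative and no cell has a bad record. Let $\mathcal B$ be the Bellman optimality operator of $m^*$. We show by induction that $\mathcal BU_j\le U_j$. This holds for $j=0$. If phase $j$ is not a record at $s$, then
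$$\mathcal BU_j(s)\le\mathcal BU_{j-1}(s)\le U_{j-1}(s)=U_j(s).$$
If it is a record, then
$$\mathcal BU_j(s)\le\mathcal BW_j(s)+\gamma\theta_j\le W_j(s)+\theta_j=U_j(s).$$
It follows that $V^*\le U_j\le W_j+\epsilon_0$. □

**Theorem 3.2** *Assume Marginal, and let $K$ be at least*
$$\frac{C_2}{x}\ln\frac{6MN}{\delta}=O\!\left(\frac{CMH}{\epsilon\delta}\ln^2\frac N\delta\right).$$
*With probability at least $1-\delta$, **BOSS** makes at most $\zeta$ mistakes.*

**Proof.** The events of Lemmas 3.2, 3.4 and 3.5 hold together with probability at least $1-\delta$. At every settled step, $V^{\mathcal A_t}(s_t)\ge W_j(s_t)-3\epsilon_0\ge V^*(s_t)-4\epsilon_0$. □

## 4 LOWER BOUNDS

In this section there are two actions, and the cells are the states. Where only one action is described, the two are identical.

### 4.1 WITHOUT MERGING

Call an agent *unanimous* if it draws a model before acting, and plays $a$ at $s$ whenever $a$ is the unique optimal action at $s$ in every model it has drawn. **PSRL** is unanimous. So are agents that follow the best sampled model, and agents that maximize, average, or vote over sampled action values, under any resampling schedule.

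These agents fail because independent errors average out within each sample. Zhang and Combes (2021) found a related effect in combinatorial bandits.

**Theorem 4.1** *Let $0<\Delta<1/6$, $S\ge4+\Delta^{-2}$, and $\epsilon<\gamma^2\Delta$. There is an instance satisfying Local with $C=(1+6\Delta)/(1-6\Delta)$, and one satisfying Marginal with $C=1$, on which the following holds for every unanimous agent. With probability at least $1/4$, every third step is a mistake until the agent has drawn more than $\frac12e^{2\Delta^2(S-4)}$ models.*

**Proof.** Let $n=S-4$. The states are the start state $s_0$, states $u_0,\dots,u_n$, and two states *win* and *lose*. The last two return to $s_0$. State *win* pays 1, and all other rewards are 0.

At $s_0$, the *safe* action leads to $u_0$, which goes to *win* with probability $1/2+\Delta$ and otherwise to *lose*. The *risky* action leads to a uniformly random $u_i$ with $i\ge1$. That state goes to *win* if an unknown bit $b_i$ is 1, and otherwise to *lose*. In a model whose bits have mean $\bar b$, the optimal action value of risky minus that of safe is $\gamma^2(\bar b-1/2-\Delta)$.

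In the Local instance, the true bits are independent with mean $1/2+3\Delta$. The agent samples exactly under a prior of independent fair bits. In the Marginal instance, all true bits equal one fair bit, and the agent samples each bit independently from its true posterior marginal. In both instances, $m^*$ has $\bar b\ge1/2+2\Delta$ with probability at least $1/2$, using Hoeffding's inequality in the first.

Until risky is played, every sample consists of independent fair bits. By Hoeffding's inequality, safe is uniquely optimal in it except with probability $e^{-2\Delta^2n}$. With probability at least $1/2$, independently of $m^*$, the first $\lfloor\frac12e^{2\Delta^2n}\rfloor$ samples all prefer safe. The agent then plays safe at each visit to $s_0$, and its value is at least $\gamma^2\Delta$ below optimal. □

On the Local instance, all these mistakes occur at $s_0$, where Theorem 3.1 asks for only $O(C\ln S/\delta)$ merged samples.

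### 4.2 WITH MERGING

**Theorem 4.2** *Let $\gamma\ge1/2$, $\delta\le1/8$, $\epsilon\le H/13$, $S\ge32$, $C\ge1$, and $B\ge1$. There is an absolute constant $c_0>0$ for which the following hold.*

*(a) On some instance satisfying Local with factor $C$, **BOSS** makes infinitely many mistakes with probability greater than $\delta$ whenever $K\le c_0CS/\delta$. For $C=1$, the instance satisfies Exact.*

*(b) If $S\ge H/\epsilon$, the same happens on some instance satisfying Marginal with factor $C$ whenever $K\le c_0CSH/(\epsilon\delta\ln S)$.*

**Proof.** Let $L=\lfloor H/(13\epsilon)\rfloor$. Choose $\tau>0$ with $\tau H<1/(24L)$ and $(1-\tau)^{2BL}\ge3/4$.

Both instances have absorbing states *win* and *lose*, paying 1 and 0, and decision states $s_1,s_2,\dots$. At $s_j$, the action *stay* pays $r_j$. It moves onward with probability $\tau$ and otherwise loops. If $s_j$ is *special*, stay always loops. The other action, *leave*, pays 0. In every merged MDP, the value of $s_j$ is at least
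$$\frac{r_j}{1-\gamma(1-\tau)}\ge r_jH-\tau H^2.\tag{2}$$

*(a)* Take $n=\lfloor S/2\rfloor-1$ decision states with $r_j=1/4$. Before each $s_j$ is a waiting state $w_j$, which pays 0 and loops until it moves to $s_j$, with probability $\tau$ per step. The agent starts at $w_1$. Moving onward from $s_j$ leads to $w_{j+1}$, where $w_{n+1}$ is *lose*. Leave goes to *win* if $s_j$ is special, and to $w_{j+1}$ otherwise.

States are special independently, with odds $8\delta/n$ under $\mu$ and odds $o=8\delta/(Cn)$ under the agent's prior. The agent samples exactly from its own posterior. This is Local with $C_1=C$ and $C_2=1$.

Some state is special with probability at least $8\delta/(1+8\delta)\ge4\delta$. The agent almost surely reaches the first such state $s_j$. With probability at least $3/4$, it spends at least $2B$ steps in $w_j$, and so resamples there once or twice. If it then keeps playing stay, it resamples exactly once more.

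Each of these at most $3K$ samples makes $s_j$ special with conditional probability at most $o(1-\tau)^{-B}\le2o$. If $K\le1/(12o)=Cn/(96\delta)$, then with probability at least $1/2$ none does. In that case every copy of leave is worth at most $\tau H^2$, which is less than (2), and the agent stays forever. Its value is $H/4$, while $V^*(s_j)\ge\gamma H\ge H/2$. The total probability is at least $4\delta\cdot\frac34\cdot\frac12>\delta$.

*(b)* Take $L$ decision states, starting at $s_1$. Moving onward from $s_j$ leads to $s_{j+1}$, where $s_{L+1}$ is *lose*. Add $n=S-L-2$ *side* states that pay 0. Put
$$y_j=\frac{L+1-j}{L},\qquad r_j=\gamma^2\Bigl(y_j-\frac1{3L}\Bigr),\qquad d=\lceil\log_2(8Ln)\rceil,\qquad q=\frac{4\delta}{L}.$$
The assumptions give $n\ge S/2$ and $d\le2\log_2S+1\le n$.

Under $\mu$, an index $J$ takes each value in $\{1,\dots,L\}$ with probability $q$, and is $\infty$ otherwise. If $J=j$, then $s_j$ is special and a set $U$ of $d$ side states is chosen uniformly. Leave at $s_j$ goes to a uniform member of $U$. Each member goes to *win* with probability $y_j$ and otherwise to *lose*. All other leave actions and side states go to *lose*.

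Every cell uses the same reference prior, which puts weight $1/C$ on $\mu$ and the rest on the model with $J=\infty$. The sampler draws the states independently from their marginals under its posterior. This is Marginal with $C_1=C$ and $C_2=1$.

Let $h_0$ be the empty history. Let $h_j$ be a history in which the agent has only played stay and has just seen $B$ loops at $s_j$. The reference posterior at $h_j$ depends only on $j$ and is supported on $J\ge j$. The value $J=\infty$ has prior mass at least $1/2$ and at least $3/4$ of the likelihood of any other value. Each finite value therefore has posterior probability at most $4q/C$. We may draw the sample sets for $h_0,\dots,h_L$ in advance, independently of $m^*$.

Suppose $K\le Cn/(2^{11}qd)$, which is $\Omega(CSH/(\epsilon\delta\ln S))$. Fix $j$ and the sample set for $h_{j-1}$ or $h_j$. Call a side state *lucky* if some sample gives it a winning probability above $y_{j+1}$. That winning probability is at most $y_{j+1}+2/L$. Side states are lucky independently, each with probability at most $8Kqd/(Cn)\le2^{-8}$. A given $d$-set thus has at least $d/4$ lucky members with probability at most $2^d2^{-2d}=2^{-d}$.

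The expected number of $d$-sets sampled for leave at $s_j$ is at most $4Kq/C\le n$, and these sets are independent of the lucky states. Take a union bound over the $2L$ choices of $j$ and sample set. Except with probability $2Ln2^{-d}\le1/4$, every such sampled $d$-set has fewer than $d/4$ lucky members. Every copy of leave at $s_j$ is then worth at most
$$\gamma^2H\Bigl(y_{j+1}+\frac1{2L}\Bigr)=r_jH-\frac{\gamma^2H}{6L},$$
which is less than (2).

With probability at least $3/4$, the first $B$ plays of stay at every decision state are loops. When both events hold, the agent uses only the sample sets for $h_{j-1}$ and $h_j$ at each $s_j$, and it always stays. If $J<\infty$, it remains at $s_J$ forever, with value at least $\gamma^2H/(3L)\ge H/(12L)>\epsilon$ below optimal. This has probability at least $4\delta/2>\delta$. □

Theorems 3.1, 3.2 and 4.2 also measure the value of the posterior's correlations. For $S\ge H/\epsilon$, discarding all correlations between states raises the worst-case sample size of **BOSS** by a factor of $H/\epsilon$, up to logarithms.

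## 5 WHAT A MERGED MDP CAN HIDE

Lemma 3.3 gives a sufficient condition for hiding exact samples, chosen because it survives every history. For a single merge, we can give a condition that is also necessary, up to a logarithm.

Let $\lambda$ be a product distribution with finite support and rational probabilities. Say that $K$ independent draws from $\lambda$ *hide* $\mu$ with error $\beta$ if they can be coupled with a draw from $\mu$ that is a hybrid with probability at least $1-\beta$. Adapting the terminology of Frankston et al. (2021), call $\mu$ *$\kappa$-spread* if its marginals satisfy $\mu_I\le\kappa^{|I|}\lambda_I$ for every set $I$ of cells.

We use the theorem of Park and Pham (2024) in the form due to Bell (2023). Let $\mathcal E$ be a family of subsets of a finite set, each of size at most $M$. Suppose that $\sum_{G\in\mathcal G}q^{|G|}>1/2$ whenever every member of $\mathcal E$ contains a member of $\mathcal G$. Then, for an absolute constant $c_1$ and $0<\beta\le1/2$, a random set containing each point independently with probability $\min\{1,c_1q\ln(M/\beta)\}$ contains a member of $\mathcal E$ with probability at least $1-\beta$.

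**Theorem 5.1** *Let $0<\beta\le1/2$. If $K$ draws hide $\mu$ with error $\beta$, then $\mu$ is within total variation distance $\beta$ of a $2K$-spread distribution. Conversely, if $\mu$ is $\kappa$-spread, then $K=O(\kappa\beta^{-1}\ln(M/\beta))$ draws hide it with error $\beta$.*

**Proof.** Given values $y_c$ for $c\in I$ all appear among the samples with probability at most $K^{|I|}\lambda_I(y)$. The law of the hidden draw, conditioned on its being a hybrid, is therefore $2K$-spread. It is within $\beta$ of $\mu$.

For the converse, split atoms so that each $\lambda_c$ is uniform on $n$ points, with $n$ as large as we wish. Splitting the mass of $\mu$ evenly preserves spread. Each model is now an $M$-subset of $Mn$ points.

Let $\mathcal E$ be a set of models with $\mu(\mathcal E)>\beta$, and put $q=\kappa/(\beta n)$. Any family $\mathcal G$ as above either contains the empty set, which contributes 1 to the sum, or satisfies
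$$\sum_{G\in\mathcal G}q^{|G|}\ge\frac1\beta\sum_{G\in\mathcal G}(\kappa/n)^{|G|}\ge\frac{\mu(\mathcal E)}{\beta}>1 .$$
A random set of density $p=c_1q\ln(2M/\beta)$ thus contains a member of $\mathcal E$ with probability at least $1-\beta/2$. Choose $n$ so that $p\le1/2$. A Poisson$(2pn)$ number of draws in each cell covers each point independently with probability $1-e^{-2p}\ge p$. Some $K=O(pn+\ln(M/\beta))$ exceeds all $M$ Poisson counts with probability at least $1-\beta/2$.

For every set of models $\mathcal E$, then, some hybrid lies in $\mathcal E$ with probability at least $\mu(\mathcal E)-\beta$. Apply the max-flow min-cut theorem to the bipartite graph joining each model to the sample sets of which it is a hybrid. This yields a flow of value at least $1-\beta$, which extends to the required coupling. □

## 6 CONCLUSIONS

With a correct posterior, merging is not needed for the PAC-MDP guarantee of **BOSS**. With a posterior that is only locally correct, it reduces the number of samples from exponential to nearly linear in the number of states. Under Local, logarithmically many samples suffice at a single start state. These results address the question of approximate priors that Asmuth et al. left for future work, and they cover Gibbs samplers that have not mixed.

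Two questions remain. One is to close the logarithmic gaps between Sections 3 and 4. The other is whether the agent of Corollary 3.1 attains the minimax regret rate with logarithmically many samples.
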